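# OPTIMAL TANGENT MARGIN BOUND FOR DEEP NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Margin theory measures the complexity of a linear classifier by its squared norm over its squared margin. Known extensions to deep ReLU networks multiply this ratio by the width, by a product of norms, or by powers of the depth and of the stability constants of the hidden layers. We show that these factors can be replaced by an additive term that does not depend on the output margin. Up to logarithms of the sample size and the number of classes, the original, uncompressed network has complexity $\|w\|^2/\gamma^2+\mathrm{poly}(L,K)/\tau^2$ at every width. Here $\gamma$ is the margin normalized by the weight gradient, $L$ is the depth, $K$ bounds the inverse cushions of the hidden layers, and $\tau$ is a quantile of the margin distribution of the hidden units. All are computable from the training set. The first term is the perceptron bound for the network's own tangent features, and we prove it optimal at every depth up to logarithms. We also show that the dependence $\tau^{-2}$ is necessary.

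## 1 INTRODUCTION

Since the work of Novikoff (1962) and Cortes & Vapnik (1995), margins have explained why linear classifiers generalize in any dimension. Bartlett et al. (2017), Neyshabur et al. (2018) and Golowich et al. (2018) carried this explanation to deep networks, at the price of a product of layer norms. Arora et al. (2018) replaced the product by data-dependent *cushions*, but their guarantee concerns a compressed network.

A second line of work, from Schapire et al. (1997) to Gao & Zhou (2013), studies the distribution of the margins. Following it, Lyu et al. (2018) introduce the optimal margin distribution network (ODN). Let $\widehat L_{r,\theta}$ be the fraction of training margins outside $(r-\theta,r+\theta)$. For depth $L$, width $\rho$, cushions $\mu_i,\mu_{i\to}$ and activation contraction $c$, their Theorem 1 asserts

$$L_0\le \widehat L_{r,\theta}+\widetilde{\mathcal O}\left(\frac{r+\theta}{r-\theta}\sqrt{\frac{c^2L^2\rho}{m}\sum_{i=1}^L\frac{\|W_i\|_F^2}{\|W_i\|_2^2\,\mu_i\mu_{i\to}}}\right).\tag{1}$$

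The appeal of (1) is that it treats the original network using only first-order information at the training points. It needs a further hypothesis, as Section 4.3 shows. The revised version (Lyu et al., 2022) assumes interlayer smoothness and measures cushions on validation data. It still depends on the width through $\mu_{i\to}\le\rho^{-1/2}$.

Three other results are close to ours. Nagarajan & Kolter (2019) bound the original network through its Jacobians, but pay for the width, for extra powers of the depth, and for the smallest pre-activation on the training set. Wei & Ma (2020) use the all-layer margin, which is defined by a nonconvex optimization, together with norms that grow with the width. Shamir (2026), like Hsu et al. (2021), controls the width by sampling neurons, and his sample complexity is quartic in the product of spectral norms over the margin.

In this paper we determine the coefficient of the inverse squared margin. It is the coefficient of a linear classifier whose features are the weight gradients of the *trained* network. No closeness to initialization is assumed. In the notation of (1), we obtain the complexity

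$$\Big(\frac{r+\theta}{r-\theta}\Big)^2\Big(\sum_{i=1}^L\frac1{\mu_i\mu_{i,L}}\Big)^2+\frac{\mathrm{poly}(L,K)}{\tau^2},$$

with rate $1/m$ when the empirical loss vanishes. The width is gone. The activation contraction and the cushions between hidden layers no longer multiply the margin ratio. The added hypothesis is a margin distribution condition on the hidden units, and it allows pre-activations equal to zero.

The proof uses several known ideas. Random descriptions combined by medians come from Daniely & Granot (2019), and multilevel estimators from Giles (2008) and Rhee & Glynn (2015). Daniely & Granot (2022) use a related multiscale description for one hidden layer. Our neuron sampling resembles that of Hsu et al. (2021) and Shamir (2026). Verifying conditions one layer at a time is due to Nagarajan & Kolter (2019). What is new is a separation of scales: a fine description estimates the output at the cost of the tangent model, while a coarse description, independent of the margin, certifies its error bar.

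## 2 TANGENT MARGIN AND HIDDEN MARGIN DISTRIBUTION

Examples $(x,y)$ have Euclidean inputs and labels in $\{1,\dots,k\}$, with $k\ge2$. The training set consists of $m\ge2$ i.i.d. examples. A network of depth $L\ge2$ has nonzero weight matrices $w=(W_1,\dots,W_L)$ and computes

$$h_0=x,\qquad z_i=W_ih_{i-1},\qquad h_i=\phi(z_i),\qquad f_w(x)=z_L,$$

where $\phi$ is the ReLU. Put $\|w\|^2=\sum_i\|W_i\|_F^2$, $H_i=\|h_i\|$ and $D_i=\mathrm{diag}(\mathbf 1[z_i>0])$. The Jacobian from $h_i$ to $z_j$ is

$$J^{i,j}=W_jD_{j-1}W_{j-1}\cdots D_{i+1}W_{i+1}.$$

For a rival class $y'\ne y$, write $e=e_y-e_{y'}$, $g=\langle e,f_w(x)\rangle$ and $G_i=(J^{i,L})^\top e$. Backpropagation gives

$$\nabla_{W_i}g=D_iG_ih_{i-1}^\top\quad(i<L),\qquad \nabla_{W_L}g=e\,h_{L-1}^\top .$$

We take these formulas as the definition of $\nabla_wg$, and we set $0/0=0$. The risk $L_0(f_w)$ is the probability that $g\le0$ for some rival. The **tangent margin** is

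$$\gamma_w(x,y)=\min_{y'\neq y}\frac{g}{\|\nabla_wg\|}.$$

This is the linearized margin of Elsayed et al. (2018), on which ODN is built, with the gradient taken in the weights.

Each hidden unit is also a linear classifier. Let unit $a$ of layer $i<L$ have incoming row $w_a$, outgoing column $o_a$ and pre-activation $z_a$. Its scale, signed margin and mass are

$$s_a=\|w_a\|H_{i-1},\qquad \zeta_a=\frac{z_a}{s_a},\qquad p_a=\frac12\Big(\frac{\|w_a\|^2}{\|W_i\|_F^2}+\frac{\|o_a\|^2}{\|W_{i+1}\|_F^2}\Big).$$

The masses in a layer sum to one. The **hidden margin distribution** of layer $i$ is

$$F_i(x,t)=\sum_{a:\,|\zeta_a|\le t}p_a .$$

## 3 ANALYSIS

We begin with a form of the classical relative deviation bound (Anthony & Shawe-Taylor, 1993).

**Lemma 1.** *Let $\mathcal E_h\subseteq\mathcal M_h$ be sets of examples indexed by $h$. Suppose that every sequence of $2m$ examples admits a family of at most $2^b$ sets of positions with this property: for each $h$, some member contains all positions lying in $\mathcal E_h$ and only positions lying in $\mathcal M_h$. Then, with probability at least $1-\delta$, all $h$ satisfy*

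$$\Pr(\mathcal E_h)\le\hat p_h+\eta\sqrt{\hat p_h}+\eta^2,\qquad \eta^2=4\big(b+\ln(4/\delta)\big)/m,$$

*where $\hat p_h$ is the training frequency of $\mathcal M_h$.*

We apply it to the misclassified examples and to the examples that fail the following certificate.

**Definition 1.** *(Cushion Bound). An input $x\ne0$ is $K$-cushioned through layer $j$ if*

$$\|W_l\|_FH_{l-1}\le KH_l\quad(1\le l\le j),\qquad \|J^{i,l}\|_2H_i\le KH_l\quad(1\le i<l\le j).$$

**Definition 2.** *(Certified Example). Let $\gamma>0$ and $\tau\in(0,1]$, let $K\ge1$ be an integer, and put $q=(1000LK^3)^{-2}$. An input is stable if it is $K$-cushioned through layer $L-1$ and $F_i(x,\tau)\le q$ for all $i<L$. An example is certified if its input is stable and $\gamma_w(x,y)\ge\gamma$. The loss $\widehat L_{\gamma,K,\tau}(f_w)$ is the fraction of training examples that are not certified.*

This loss is computable in polynomial time. The level $q$ depends on neither the width nor the sample size. For instance, if $F_i(x,t)\le q/2+Bt$ with $B\ge1$, one may take $\tau=q/(2B)$.

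**Definition 3.** *(Regular Input). Put $\kappa=2K$. An input is regular through layer $j$ if it is $\kappa$-cushioned through layer $j$ and $F_i(x,\tau/2)\le2q$ for all $i\le j$.*

For the next three lemmas, fix $2m$ examples with input set $X$. Assume $\|W_i\|_F=1$ for all $i$, and $L,K,1/\tau\le m$. An encoder who knows $w$ sends a binary message to a decoder who knows only the examples and the numerical parameters.

**Lemma 2.** *Let $\sigma_1,\dots,\sigma_{L-1}\in(0,1]$, and let $\Lambda$ be the least positive integer with $2^{1-\Lambda}\sqrt\Lambda\le\min_i\sigma_i^2$. There is a random message, generated layer by layer, of expected length $\mathcal O(\Lambda^3\ln(mk)\sum_i\sigma_i^{-2})$, from which the decoder computes vectors $u_i(x)$ for $x\in X$ and $i<L$. There are also random matrices $A_i$ and vectors $\tilde h_i(x)$, which are not sent, with*

$$u_0=\tilde h_0=x,\qquad \tilde z_i:=W_i\tilde h_{i-1}=A_iu_{i-1}.$$

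*Writing $\mathbb E_i$ and $\mathrm{Var}_i$ for mean and variance given the layers below $i$, they satisfy:*

- *(S1) $\tilde h_i\ge0$ and $\mathbb E_i\tilde h_i\le\phi(\tilde z_i)$ coordinatewise, and $\|\mathbb E_i\tilde h_i-\phi(\tilde z_i)\|\le\sigma_i^2\|u_{i-1}\|$.*
- *(S2) $\mathrm{Var}_i\langle v,\tilde h_i\rangle\le\sigma_i^2\|u_{i-1}\|^2\|v\|^2$ for every vector $v$.*
- *(S3) $\mathbb E_i\|u_i\|^2\le\|\phi(\tilde z_i)\|^2+\sigma_i^2\|u_{i-1}\|^2$.*
- *(S4) For $i\le L$, $\|A_i\|_F^2\le2\Lambda$, and row $a$ of $A_i$ has expected squared norm at most $\Lambda\|w_a\|^2$.*

The next lemma is our perturbation bound. The main term of part (c) involves only the gradient of the output.

**Lemma 3.** *Suppose $\sigma:=\max_i\sigma_i\le\sigma_0:=\tau/(1000L^3\kappa^7)$. Let $x\in X$ be regular through layer $j-1$, where $1\le j\le L$. There is an event $\mathcal G$ of probability at least $0.99$ such that, with $\mathbb E_{\mathcal G}Y:=\mathbb E[\mathbf 1_{\mathcal G}Y]$:*

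- *(a) $\mathbb E_{\mathcal G}\|u_{j-1}\|^2\le5H_{j-1}^2$.*
- *(b) $\mathbb E_{\mathcal G}|\tilde z_a-z_a|\le10\sqrt L\kappa^2\sigma s_a$ for every unit $a$ of layer $j$, where $s_a=\|w_a\|H_{j-1}$.*
- *(c) If $j=L$, then for every pair of classes,*

$$\mathbb E_{\mathcal G}|\langle e,\tilde z_L\rangle-g|\le5\Big(\sum_{i<L}\sigma_i^2\|\nabla_{W_i}g\|_F^2\Big)^{1/2}+\frac{\sigma H_{L-1}}{\sqrt L}.$$

Nothing is assumed about test inputs. The decoder must therefore find out where Lemma 3 applies and how large the error is there.

**Lemma 4.** *A message of $(LK)^{\mathcal O(1)}\tau^{-2}\ln^6(mk)$ bits lets the decoder select a set $X'\subseteq X$ that contains all stable inputs and only inputs regular through layer $L-1$. For every $x\in X'$, every pair of classes and every $i\le L$, it also gives $\|\nabla_{W_i}g\|_F$ with error at most $\frac14\|\nabla_{W_i}g\|_F+H_{L-1}/(4L)$.*

Together these lemmas give the main result.

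**Theorem 1.** *(Generalization Bound). There is an absolute constant $C$ such that the following holds for every distribution, depth $L$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all networks of depth $L$ and any widths, and for all $\gamma,K,\tau$,*

$$L_0(f_w)\le\widehat L+\sqrt{\frac{\widehat L\,\mathcal C}{m}}+\frac{\mathcal C}{m},\qquad \mathcal C=C\Big(\frac{\|w\|^2}{\gamma^2}+\frac{(LK)^C}{\tau^2}\Big)\ln^6(mk)+C\ln\frac1\delta,\tag{2}$$

*where $\widehat L=\widehat L_{\gamma,K,\tau}(f_w)$.*

Appendix B proves the lemmas and the theorem. To compare with (1), suppose that every training input satisfies

$$\mu_i\|W_i\|_FH_{i-1}\le\|z_i\|,\qquad \mu_{i,j}\|J^{i,j}D_i\|_F\|z_i\|\le\|z_j\|\ \ (i<j),\qquad \|z_i\|\le cH_i\ \ (i<L),\tag{3}$$

and set $\mu_{i,i}=1$. These are the cushions in the scale-invariant form of Arora et al. (2018). Lyu et al. write $H_{i-1}$ for $\|z_i\|$ in the middle condition. As in their proof, we compute $\widehat L_{r,\theta}$ from output margins and assume $\|f_w(x)\|\le r+\theta$, here on the training set only.

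**Corollary 1.** *Let $K=\lceil\max_{i\le j<L}c/(\mu_i\mu_{i,j})\rceil$. Let $\widehat L$ be $\widehat L_{r,\theta}$ plus the fraction of training inputs with $\max_iF_i(x,\tau)>q$. Then (2) holds with $\|w\|^2/\gamma^2$ replaced by*

$$2\Big(\frac{r+\theta}{r-\theta}\Big)^2\Big(\sum_{i=1}^L\frac1{\mu_i\mu_{i,L}}\Big)^2 .$$

Appendix A gives the derivation.

**Remark.** *The squared sum is at most $1/L$ times the coefficient $c^2L^2\sum_i(\mu_i\mu_{i\to})^{-2}$ that Arora et al. obtain for the compressed network. That coefficient is always at least $L^3\rho$.*

*For an explicit separation, take the networks of Theorem 2(a) below with $L=\lceil\ln d\rceil$. Theorem 1 gives complexity $d$ up to logarithms. The output margin is of order $L/\sqrt d$, so the quartic bounds of Hsu et al. and Shamir need at least $d^{2-o(1)}$ examples. The product of Frobenius norms is superpolynomial in $d$. Now split every hidden unit into $n$ copies, scaling incoming and outgoing weights by $n^{-1/2}$. This leaves (2) unchanged. The bounds of Bartlett et al., Neyshabur et al., Arora et al., Nagarajan & Kolter and Wei & Ma, with zero reference matrices, all diverge with $n$.*

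*Theorem 1 is not smaller than these bounds for every network. Our exponent $C$ is large, $q$ is small, and $K^2$ is at least the stable rank of each hidden layer. The gain is for wide networks and small margins.*

## 4 LOWER BOUNDS

We now test both terms of (2) on explicit networks.

**Theorem 2.** *Let $1\le d\le m$ be an integer. In each case below there is a distribution under which, with probability at least $3/4$, some network has $L_0\ge d/(8m)$ and the stated properties.*

*(a) Let $L\ge2$, and let $d\ge L^2$ be a power of two. The network has depth $L$ and $\widehat L_{\gamma,K,\tau}=0$, with $\|w\|^2/\gamma^2\le dP$ and $K,1/\tau\le P$, where $P=(\ln d)^{\mathcal O(1)}$. Moreover $c,1/\mu_i,1/\mu_{i,j}\le P$, and $\widehat L_{r,\theta}=0$ with $\frac{r+\theta}{r-\theta}=\frac{8\sqrt d}{L-1}$.*

*(b) Let $\eta\in(0,1]$. The network has width $3$ and depth $L=\mathcal O(\eta^{-1}\ln 2d)$. Every training example is $\mathcal O(1)$-cushioned, has $\|w\|^2/\gamma_w^2=\mathcal O(L^2)$ with $\gamma_w>0$, and satisfies $F_i(x,\frac1{6\sqrt d})=0$ and $F_i(x,\frac13)\le2\eta$ for all $i<L$.*

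### 4.1 SETUP

There are two classes, and every label is $1$. The distribution has $2d$ rare inputs of probability $1/(8m)$ each, and one common input. The expected number of rare draws is $d/4$. By Markov's inequality, with probability at least $3/4$ some set $I$ of $d$ rare inputs is absent from the sample. It suffices to build networks that err on $I$.

### 4.2 THE LEADING TERM

*Proof of (a).* Let $2^n=4d$. Choose the inputs among the points $x=(1,\mathbf 1+b)$ with $b\in\{0,1\}^n$, and call the first coordinate $x_0$. For $S\subseteq\{1,\dots,n\}$ put $j_S=\sum_{t\in S}(x_t-x_0)$. At these points

$$(-1)^{j_S}=\phi(x_0)+6\sum_{l=1}^n(-1)^l\Big[\phi\big(j_S-(l-\tfrac23)x_0\big)-\phi\big(j_S-(l-\tfrac13)x_0\big)\Big].$$

Near each such point, the right side is a constant multiple of $x_0$. By Parseval and Cauchy–Schwarz, the Fourier coefficients of $\mathbf 1_I/\sqrt d$ have absolute sum at most one. Hence $\mathbf 1_I/\sqrt d$ extends to a function

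$$\Psi(x)=\sum_a\lambda_a\phi(\langle v_a,x\rangle),\qquad \lambda_a\ne0,\quad\sum_a|\lambda_a|\le13n,\quad\|v_a\|\le3n.$$

At all inputs $|\langle v_a,x\rangle|\ge1/3$, and $\Psi$ vanishes in a neighborhood of each training input.

Let $\epsilon=(L-1)/(2\sqrt d)\le1/2$. Each hidden layer holds a copy of $x$, an accumulator, and the features $\sqrt{|\lambda_a|}\,\phi(\langle v_a,x\rangle)$, computed from the preceding copy. The first accumulator is $(1-\epsilon)x_0$. Each later one adds $\Psi(x)$ to its predecessor, reading the preceding features with weights $\mathrm{sign}(\lambda_a)\sqrt{|\lambda_a|}$. The outputs are $x_0$ and a last accumulator, so

$$f_w(x)=\big(1,\ 1-\epsilon+(L-1)\Psi(x)\big).$$

Thus $g=\epsilon$ on the training set and $g=-\epsilon$ on $I$.

All $\|W_i\|_F$, $H_i$ and $\|z_i\|$ lie between $1$ and $n^{\mathcal O(1)}$, and all $|\zeta_a|\ge n^{-\mathcal O(1)}$. At a training input, a small perturbation of the copy passes on unchanged and never reaches the accumulator, since $\Psi$ vanishes nearby. A perturbation of the features enters the accumulator once. So every $J^{i,j}$ has rank at most $n+2$ and norm $n^{\mathcal O(1)}$, uniformly in $L$. This gives the cushion bounds, and $\|w\|^2\|\nabla_wg\|^2/g^2\le L^2n^{\mathcal O(1)}/\epsilon^2\le dP$. Finally take $r+\theta=2$ and $r-\theta=\epsilon/2$. ∎

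Once $d$ exceeds a fixed power of $L$, the additive term of (2) is negligible for these networks. The leading terms of Theorem 1 and Corollary 1 are then attained up to logarithms, jointly in the depth and the margin.

### 4.3 THE HIDDEN MARGIN TERM

*Proof of (b).* The common input is $e_0$, and the rare inputs are $e_0+e_j$ for $j\le2d$. Put $t=1/(2\sqrt d)$. The first layer has two units, $\alpha=x_0$ and $\beta=x_0+2t\sum_{j\in I}x_j$. Starting with $\omega=0$, each later hidden layer computes

$$(\alpha,\beta,\omega)\mapsto\phi\big(\alpha,\ \beta+\sqrt\eta\,\omega,\ \sqrt\eta\,(\beta-(1+t)\alpha)\big).$$

The output is $(2\alpha,\beta)$.

On $I$, the numbers $v_i=\beta_i-1-t$ satisfy $v_1=v_2=t$ and $v_i=v_{i-1}+\eta v_{i-2}\ge(1+\eta)v_{i-2}$. Let $L-1$ be the first index with $v_i>1$. Then $L=\mathcal O(\eta^{-1}\ln2d)$, $v_{L-1}\le2$, and the network errs on $I$.

Off $I$, the state stays at $(1,1,0)$ and $g=1$. The third gate is closed, and each repeated layer acts as the identity on the first two coordinates. All layer norms and Jacobians are therefore $\mathcal O(1)$, which gives the claims on cushions and tangent margin. The first two units have $|\zeta_a|\ge1/2$. The third has $|\zeta_a|>t/3$ and mass at most $2\eta$. ∎

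Part (b) has three consequences.

1. With $\eta=1$ and $\tau=1/(6\sqrt d)$, the risk is $\Omega(\tau^{-2}/m)$ while all other parameters are polylogarithmic. The exponent of $\tau$ in (2) is optimal.
2. With $d=m$, no fixed quantile level, such as the median or five percent, can replace $q$.
3. With $d=m$ and $\eta=1$, the bound (1) fails as stated. Take the input domain to be the support. Then $\rho=3$, $c\le2$, $\|f_w\|\le5$, and the cushions are constants in either normalization. Every training margin is $1$, or $1/\sqrt2$ after division by the norm of the input gradient. For the band $(1/2,5)$ the right side of (1) tends to zero, although $L_0\ge1/8$.

## 5 CONCLUSIONS

Under conditions that can be checked on the training set, a deep ReLU network obeys the margin bound of its own tangent model, up to logarithms and an additive term independent of the margin. The leading term is optimal at every depth. The additive term shows that the margin distribution also matters inside the network. The best powers of $L$ and $K$ in that term, and in the level $q$, remain open.

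## REFERENCES

- Anthony & Shawe-Taylor (1993). A result of Vapnik with applications. *Discrete Appl. Math.*
- Arora, Ge, Neyshabur & Zhang (2018). Stronger generalization bounds for deep nets via a compression approach. *ICML*.
- Bartlett, Foster & Telgarsky (2017). Spectrally-normalized margin bounds for neural networks. *NeurIPS*.
- Cortes & Vapnik (1995). Support-vector networks. *Machine Learning*.
- Daniely & Granot (2019). Generalization bounds for neural networks via approximate description length. *NeurIPS*.
- Daniely & Granot (2022). On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. arXiv:2211.09634.
- Elsayed, Krishnan, Mobahi, Regan & Bengio (2018). Large margin deep networks for classification. *NeurIPS*.
- Gao & Zhou (2013). On the doubt about margin explanation of boosting. *Artificial Intelligence*.
- Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
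- Golowich, Rakhlin & Shamir (2018). Size-independent sample complexity of neural networks. *COLT*.
- Greenberg & Mohri (2014). Tight lower bound on the probability of a binomial exceeding its expectation. *Statist. Probab. Lett.*
- Hsu, Ji, Telgarsky & Wang (2021). Generalization bounds via distillation. *ICLR*.
- Lyu, Wang & Zhou (2018). Optimal margin distribution network. Manuscript.
- Lyu, Wang & Zhou (2022). Improving generalization of deep neural networks by leveraging margin distribution. *Neural Networks*.
- Nagarajan & Kolter (2019). Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. *ICLR*.
- Neyshabur, Bhojanapalli & Srebro (2018). A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*.
- Novikoff (1962). On convergence proofs on perceptrons. *Symp. Mathematical Theory of Automata*.
- Rhee & Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*.
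- Schapire, Freund, Bartlett & Lee (1997). Boosting the margin. *ICML*.
- Shamir (2026). A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890.
- Wei & Ma (2020). Improved sample complexities for deep networks and robust classification via an all-layer margin. *ICLR*.
- Zhang (2002). Covering number bounds of certain regularized linear function classes. *JMLR*.

## A EXPLANATION OF THE CUSHION FORM

We prove Corollary 1. For $j\ge i+2$ we have $J^{i,j}=(J^{i+1,j}D_{i+1})W_{i+1}$. Hence (3) gives, for hidden layers,

$$\|W_i\|_FH_{i-1}\le\frac{cH_i}{\mu_i},\qquad \|J^{i,j}\|_2H_i\le\frac{cH_j}{\mu_{i+1}\mu_{i+1,j}}\quad(i<j).$$

Every nonzero training input is therefore $K$-cushioned through layer $L-1$.

Put $t_i=1/(\mu_i\mu_{i,L})$. By (3), $\|W_i\|_F\|\nabla_{W_i}g\|_F\le\sqrt2\,t_i(r+\theta)$. Rescale the layers by positive factors with product one so that $\|W_i\|_F^2$ is proportional to $t_i$. This preserves $f_w$, the cushions, the $F_i$ and the last inequality. Afterwards

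$$\|w\|^2\|\nabla_wg\|^2=\Big(\sum_it_i\Big)\sum_i\frac{\|W_i\|_F^2\|\nabla_{W_i}g\|_F^2}{t_i}\le2(r+\theta)^2\Big(\sum_it_i\Big)^2 .$$

Choose $\gamma$ so that $\|w\|^2/\gamma^2$ equals the expression in the corollary. Every training example with output margin above $r-\theta$ then has $\gamma_w\ge\gamma$. Apply Theorem 1 to the rescaled network. ∎

## B PROOF OF LEMMAS 1–4 AND THEOREM 1

We use two standard coding facts. All messages are self-delimiting.

**(P)** *Suppose the decoder knows at most $2mk$ vectors $u$. For any vector $\alpha$ and tolerance $t>0$, $\mathcal O((1+\|\alpha\|^2/t^2)\ln(mk))$ bits specify $\hat\alpha$ with $|\langle\hat\alpha-\alpha,u\rangle|\le t\|u\|$ for all of them.*

Start at $\hat\alpha=0$. While some $u$ violates the inequality, add $\pm tu/\|u\|$ with the correcting sign. Each step lowers $\|\hat\alpha-\alpha\|^2$ by at least $t^2$. Send the list of steps (Novikoff, 1962; Zhang, 2002).

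**(M)** *Suppose a random message of expected length $b$ estimates each of at most $2mk$ numbers, within its own tolerance, with probability at least $0.9$. Then some fixed message of length $\mathcal O(b\ln(mk))$ does so for all of them.*

Take $\mathcal O(\ln(mk))$ independent copies and decode by medians. By Hoeffding's inequality, all medians are accurate with probability at least $3/4$. By Markov's inequality, the total length is at most twice its mean with probability at least $1/2$. The decoder need not know the tolerances, or which of its estimates carry a guarantee.

**Proof of Lemma 1.**

Suppose some $h$ has $p:=\Pr(\mathcal E_h)>\hat p_h+\eta\sqrt p$. Then $p>\eta^2>1/m$. A binomial variable with parameters $m$ and $p>1/m$ is at least $mp$ with probability above $1/4$ (Greenberg & Mohri, 2014). So with probability above $1/4$, $\mathcal E_h$ has frequency at least $p$ on an independent second sample.

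In that case the set of positions assigned to $h$ has frequencies $a\le\hat p_h$ and $a'\ge p$ on the two samples. Since $(a'-a)/\sqrt{a'}$ increases in $a'$ and decreases in $a$,

$$a'-a>\eta\sqrt{a'}\ge\eta\sqrt{(a+a')/2}.$$

Condition on the $2m$ examples and swap corresponding pairs at random. For each fixed set, Hoeffding's inequality bounds the probability of this event by $e^{-m\eta^2/4}$. The original event thus has probability at most $4\cdot2^be^{-m\eta^2/4}\le\delta$. Solving $p\le\hat p_h+\eta\sqrt p$ gives the claim. ∎

**Proof of Lemma 2.**

Set $A_1=W_1$. Suppose that $u=u_{i-1}$ and $A_i$, with rows $\alpha_a$, have been constructed. By (S4) there is a probability vector $\pi$ with

$$\pi_a\ge\|\alpha_a\|^2/(4\Lambda)+\|o_a\|^2/2.$$

Units with $\pi_a=0$ have $\tilde z_a=0$ and can be ignored. For the others put $Y_a=\phi(\tilde z_a)/\sqrt{\pi_a}$.

For $\ell=1,\dots,\Lambda$, apply (P) to $\alpha_a/\sqrt{\pi_a}$ and the vectors $u(x)$, with tolerance $2^{-\ell}\sqrt\Lambda$. Subtract $2^{-\ell}\sqrt\Lambda\|u\|$ from the estimate of $\tilde z_a/\sqrt{\pi_a}$ to make it a lower estimate. Let $Y_a^\ell$ be the maximum of $0$ and the first $\ell$ lower estimates, with $Y_a^0=0$. Then

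$$0\le Y_a-Y_a^\ell\le2^{1-\ell}\sqrt\Lambda\,\|u\|\qquad(0\le\ell\le\Lambda).$$

The increment $\Delta_{a\ell}=Y_a^\ell-Y_a^{\ell-1}\ge0$, as a function on $X$, is described by $\mathcal O(4^\ell\ln(mk))$ bits. With $b_\ell=16\Lambda^24^{-\ell}/\sigma_i^2$,

$$\Delta_{a\ell}^2/b_\ell\le\sigma_i^2\|u\|^2/\Lambda.\tag{4}$$

At level $\ell$, draw $t_\ell=\lceil b_\ell\rceil$ units from $\pi$, and keep each with probability $b_\ell/t_\ell$. All choices are independent. A draw $a$ contributes a column $e_a/\sqrt{t_\ell\pi_a}$ to a matrix $S$. It also contributes a coordinate of $u_i$, equal to $\sqrt{t_\ell}\Delta_{a\ell}/b_\ell$ if the draw is kept and $0$ otherwise. Define $\tilde h_i=Su_i$ and $A_{i+1}=W_{i+1}S$.

The message lists which draws are kept and describes their functions $\Delta_{a\ell}$. It does not name the units. Its expected length is $\mathcal O(\sum_\ell b_\ell4^\ell\ln(mk))=\mathcal O(\Lambda^3\sigma_i^{-2}\ln(mk))$.

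We have $\mathbb E_i\tilde h_{i,a}=\sqrt{\pi_a}\,Y_a^\Lambda$, which gives (S1). Independence gives

$$\mathrm{Var}_i\langle v,\tilde h_i\rangle\le\sum_{\ell,a}\frac{v_a^2\Delta_{a\ell}^2}{b_\ell},\qquad \mathbb E_i\|u_i\|^2=\sum_{\ell,a}\frac{t_\ell}{b_\ell}\pi_a\Delta_{a\ell}^2 .$$

Now (S2) follows from (4). So does (S3), because $t_\ell/b_\ell\le1+1/b_\ell$ and $\sum_\ell\Delta_{a\ell}^2\le Y_a^2$. Each level adds at most $2$ to $\|A_{i+1}\|_F^2$. It adds at most $\|w_a\|^2$ in expectation to the squared norm of row $a$ of $A_{i+1}$. This is (S4). ∎

**Consequences of regularity.**

Put $\lambda=2\sqrt q$, so that $L\kappa^3\lambda\le1/60$. Call $\mathcal N_i=\{a:|\zeta_a|\le\tau/2\}$ the critical units of layer $i$. If $x$ is regular through layer $i$, then

$$H_{i-1}\le\kappa H_i,\qquad\sum_{a\in\mathcal N_i}\|w_a\|^2\le\lambda^2,\qquad\sum_{a\in\mathcal N_i}\|o_a\|^2\le\lambda^2.\tag{5}$$

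If $x$ is regular through layer $l-1$, then row $a$ of $J^{i,l}$, for $1\le i<l$, satisfies

$$\|J_a^{i,l}\|\le\kappa s_a/H_i.\tag{6}$$

If $x$ is regular through layer $L-1$, then

$$|G_{i,a}|\le\sqrt2\,\kappa^2\|o_a\|H_{L-1}/H_i.\tag{7}$$

Indeed, for $i<L-1$ we have $G_{i,a}=\langle o_a,D_{i+1}G_{i+1}\rangle$ and $\|G_{i+1}\|\le\sqrt2\kappa H_{L-1}/H_{i+1}$. For $i=L-1$ we have $G_{i,a}=\langle o_a,e\rangle$.

**Proof of Lemma 3.**

Let $\xi_i=\tilde h_i-\phi(\tilde z_i)$ and $R_i=\phi(\tilde z_i)-D_i\tilde z_i$. Then $\tilde h_i-h_i=D_i(\tilde z_i-z_i)+\xi_i+R_i$, and therefore

$$\tilde z_l-z_l=M_l+B_l,\qquad M_l=\sum_{i<l}J^{i,l}\xi_i,\qquad B_l=\sum_{i<l}J^{i,l}R_i .$$

Checking the two signs of $z_a$ shows that

$$0\le R_a\le(|M_a|+|B_a|-|z_a|)_+ .\tag{8}$$

Put $\nu=5\sqrt L\kappa^2\sigma$ and $\omega=10\sqrt L\,\nu$. Let $\mathcal G_l$ be the event that $\|M_i\|\le\omega H_{i-1}$ for all $1\le i\le l$. It is determined before the draws of layer $l$. We take $\mathcal G=\mathcal G_{j-1}$.

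*Step 1: pathwise bounds.* We show by induction on $l<j$ that $\|R_l\|\le2\kappa\omega H_l$ on $\mathcal G_l$. By (6) and the induction hypothesis,

$$|B_a|\le2L\kappa^2\omega s_a\le\tau s_a/4$$

for all units of layer $l$. For $a\notin\mathcal N_l$, (8) then gives

$$R_a\le(|M_a|-\tau s_a/4)_+\le\min\{|M_a|,\ M_a^2/(\tau s_a)\}.\tag{9}$$

For $a\in\mathcal N_l$ we use $R_a\le|M_a|+|B_a|$. By (5),

$$\|R_l\|\le(1+2L\kappa^2\lambda)\,\omega H_{l-1}\le2\kappa\omega H_l,$$

which closes the induction. Also $\|\tilde z_l-z_l\|\le3L\kappa^3\omega H_l\le H_l$, so $\|\phi(\tilde z_l)\|\le2H_l$ on $\mathcal G_l$. By (S3) and a second induction,

$$\mathbb E_{\mathcal G_l}\|u_l\|^2\le4H_l^2+5\sigma^2\kappa^2H_l^2\le5H_l^2 .$$

This proves (a).

*Step 2: the linear part.* Fix vectors $v_i$. Split each $\mathbf 1_{\mathcal G_i}\langle v_i,\xi_i\rangle$ into its conditional mean and a martingale difference. By (S1), (S2) and Step 1,

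$$\Big\|\sum_{i<j}\mathbf 1_{\mathcal G_i}\langle v_i,\xi_i\rangle\Big\|_{L^2}\le\sqrt5\sum_i\sigma_i^2H_{i-1}\|v_i\|+\sqrt5\Big(\sum_i\sigma_i^2H_{i-1}^2\|v_i\|^2\Big)^{1/2}\le5\Big(\sum_i\sigma_i^2H_{i-1}^2\|v_i\|^2\Big)^{1/2}.\tag{10}$$

The last step uses Cauchy–Schwarz and $\sum_i\sigma_i^2\le1$. Combining (10) with (5) and (6) gives $\mathbb E_{\mathcal G_{l-1}}M_a^2\le\nu^2s_a^2$ for each unit of a layer $l\le j$. Since $\sum_as_a^2=H_{l-1}^2$, Markov's inequality gives $\Pr(\mathcal G^c)\le L\nu^2/\omega^2=0.01$.

*Step 3: the remainder in mean.* Let $\bar R_i=\mathbb E_{\mathcal G_i}R_i$. Suppose $\|\bar R_i\|\le\nu H_i/(L\kappa)$ for all $i<l$. By (6), $\mathbb E_{\mathcal G_{l-1}}|B_a|\le\nu s_a$ in layer $l$. If $l<j$, then (8), (9) and Step 2 give

$$\bar R_a\le2\nu s_a\quad(a\in\mathcal N_l),\qquad \bar R_a\le\nu^2s_a/\tau\quad(a\notin\mathcal N_l).\tag{11}$$

Hence $\|\bar R_l\|\le\kappa\nu(2\lambda+\nu/\tau)H_l\le\nu H_l/(L\kappa)$, and the induction continues. At $l=j$ we get $\mathbb E_{\mathcal G}(|M_a|+|B_a|)\le2\nu s_a$, which is (b).

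*Step 4: the output.* For $j=L$,

$$\langle e,\tilde z_L\rangle-g=\sum_{i<L}\langle D_iG_i,\xi_i\rangle+\sum_{i<L}\big\langle G_i,\ D_iR_i+(I-D_i)\tilde h_i\big\rangle .$$

By (10), the first sum gives the first term of (c). By (S1), the vector $D_iR_i+(I-D_i)\tilde h_i$ is nonnegative and has conditional mean at most $R_i$. Using (5), (7) and (11), the second sum therefore contributes at most

$$\sum_{i<L}\sum_a|G_{i,a}|\bar R_{i,a}\le\sqrt2\,L\kappa^3\nu\Big(2\lambda^2+\frac\nu\tau\Big)H_{L-1}\le\frac{\sigma H_{L-1}}{\sqrt L}.$$

The last inequality holds because $L^2\kappa^5\lambda^2\le1/3600$ and $L^2\kappa^5\nu/\tau\le1/200$. ∎

**Proof of Lemma 4.**

Put $\varepsilon=\lambda^2$. Let $\beta$ be a sufficiently small absolute constant times $\varepsilon^8/\kappa^2$.

*Step 1: one unit.* Fix a unit $a$ of a hidden layer $l$ with $w_a\ne0$. Run Lemma 2 with all $\sigma_i=\beta\sigma_0$, so that $\Lambda=\mathcal O(\ln m)$. Apply (P), with tolerance $\beta\sigma_0$, to row $a$ of $A_l$ divided by $\|w_a\|$. Property (S4) bounds the expected cost.

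If $x$ is regular through layer $l-1$, Lemma 3(a,b) shows that the resulting estimate of $\zeta_aH_{l-1}$ has $\mathbb E_{\mathcal G}$-error at most $\beta\tau H_{l-1}/100$. By Markov's inequality and (M), $(LK)^{\mathcal O(1)}\tau^{-2}\ln^5(mk)$ bits describe a function $\hat Y_a$ with

$$|\hat Y_a-\zeta_aH_{l-1}|\le\beta\tau H_{l-1}$$

at all such $x$. If $w_a=0$, take $\hat Y_a=0$.

*Step 2: one layer.* Let $U_l\Sigma_lV_l^\top$ be the part of the singular value decomposition of $W_l$ with singular values at least $\varepsilon$. Its rank is at most $\varepsilon^{-2}$. Row $a$ of $U_l$ has norm at most $\|w_a\|/\varepsilon$, and row $a$ of $V_{l+1}$ has norm at most $\|o_a\|/\varepsilon$. Define

$$\psi(t)=\min\{1,\phi(2t/\tau)\},\qquad\psi_0(t)=\min\{1,\phi(2-2|t|/\tau)\},\qquad\tilde D_l=\mathrm{diag}(\psi(\zeta_a)).$$

Then $\tilde D_l$ agrees with $D_l$ outside $\mathcal N_l$. For each hidden layer, consider

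$$H_l^2/H_{l-1}^2,\qquad\Phi_l=\sum_ap_a\psi_0(\zeta_a),\qquad Q_l=V_{l+1}^\top\tilde D_lU_l,\qquad Q_l^\circ=V_{l+1}^\top\tilde D_l^2V_{l+1}.$$

Note that $F_l(x,\tau/2)\le\Phi_l\le F_l(x,\tau)$. Each of these $\mathcal O(\varepsilon^{-4})$ scalars and entries has the form $\sum_ap_a\chi(a)\varphi(\zeta_a)$. Here $|\chi|\le2/\varepsilon^2$, $\chi$ does not depend on $x$, and $\varphi\in\{\phi^2,\psi_0,\psi,\psi^2\}$.

By Hoeffding's inequality, some list of $\mathcal O(\beta^{-2}\ln(m/\varepsilon))$ units drawn from $p$ reproduces all these averages within $\beta/\varepsilon^2$ on all of $X$. For each listed unit, send $\hat Y_a$ and the values $\chi(a)$ rounded to multiples of $\beta$.

Let $x$ be regular through layer $l-1$. Averaging $\chi(a)\phi(\hat Y_a)^2$ over the list gives $\hat H_l^2$ with error $\mathcal O(\beta\varepsilon^{-2})H_{l-1}^2$. The same estimate one layer earlier shows that $\hat H_{l-1}$ has relative error $\mathcal O(\beta')$, where $\beta'=\beta\kappa^2\varepsilon^{-2}$. (The decoder knows $H_0$ exactly.) Thus $\hat\zeta_a=\hat Y_a/\hat H_{l-1}$ satisfies

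$$|\hat\zeta_a-\zeta_a|=\mathcal O(\beta')(\tau+|\zeta_a|).$$

The functions $\psi_0,\psi,\psi^2$ are $(4/\tau)$-Lipschitz and constant on each side of $[-\tau,\tau]$. Substituting $\hat\zeta_a$ changes them by $\mathcal O(\beta')$ when $|\zeta_a|\le2\tau$, and not at all otherwise. Each entry is thus estimated within $\mathcal O(\beta'\varepsilon^{-2})$, and each matrix within $\mathcal O(\beta'\varepsilon^{-4})$ in spectral norm. By the choice of $\beta$,

$$|\hat H_l-H_l|\le\varepsilon H_{l-1},\qquad|\hat\Phi_l-\Phi_l|,\ \|\hat Q_l-Q_l\|_2,\ \|\hat Q_l^\circ-Q_l^\circ\|_2\le\varepsilon^2.\tag{12}$$

*Step 3: Jacobians.* Send $\hat\Sigma_l$, obtained by rounding $\Sigma_l$ down to multiples of $\varepsilon$. For the analysis, put

$$W_l'=U_l\hat\Sigma_lV_l^\top,\qquad D_l'=\tilde D_l+V_{l+1}(\hat Q_l-Q_l)U_l^\top,\qquad E_l=D_l'W_l'-D_lW_l .$$

We have $\|W_l'\|_2\le1$ and $\|W_l'-W_l\|_2\le\varepsilon$. Let $x$ be regular through layer $j-1$. For $l<j$, (5) and (12) give

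$$\|E_l-(\tilde D_l-D_l)W_l\|_2\le2\varepsilon,\qquad\|E_l\|_2\le2\lambda.\tag{13}$$

For $1\le i\le l<j$, let $P^{i,l}=D_lW_l\cdots D_{i+1}W_{i+1}$, with $P^{i,i}=I$. Let $\hat P^{i,l}$ be the same product of primed matrices. Then $\|P^{i,l}\|_2\le\kappa H_l/H_i$, and

$$\hat P^{i,l}-P^{i,l}=\sum_{t=i+1}^lP^{t,l}E_t\hat P^{i,t-1}.\tag{14}$$

Induction on $l$ gives

$$\|\hat P^{i,l}-P^{i,l}\|_2\le4L\kappa^3\lambda\frac{H_l}{H_i}\le\frac{H_l}{15H_i},\qquad\|\hat P^{i,l}\|_2\le2\kappa\frac{H_l}{H_i}.$$

Consequently the matrix

$$\hat J^{i,j}:=W_j'\hat P^{i,j-1}=U_j\big(\hat\Sigma_j\hat Q_{j-1}\hat\Sigma_{j-1}\cdots\hat Q_{i+1}\hat\Sigma_{i+1}\big)V_{i+1}^\top$$

is within $H_{j-1}/(10H_i)$ of $J^{i,j}$ in spectral norm. The decoder knows the product in parentheses, so it knows $\|\hat J^{i,j}\|_2$.

*Step 4: the test.* Let $X'$ consist of the nonzero inputs for which all estimates are defined and, for every $j<L$,

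$$\hat H_{j-1}\le\tfrac32K\hat H_j,\qquad\hat\Phi_j\le\tfrac32q,\qquad\|\hat J^{i,j}\|_2\hat H_i\le\tfrac32K\hat H_j\quad(1\le i<j).$$

Suppose $x$ is regular through layer $j-1$. By (12), the first test passes if $H_{j-1}\le KH_j$, and passing it implies $H_{j-1}\le\kappa H_j$. The second passes if $F_j(x,\tau)\le q$, and passing it implies $F_j(x,\tau/2)\le2q$.

Once the first test passes, $\hat H_i$ and $\hat H_j$ have relative error at most $\varepsilon\kappa\le0.01$. Also $\|\hat J^{i,j}-J^{i,j}\|_2H_i\le KH_j/5$. So the third test passes if $\|J^{i,j}\|_2H_i\le KH_j$, and passing it implies $\|J^{i,j}\|_2H_i\le\kappa H_j$.

By induction on $j$, all stable inputs lie in $X'$, and all inputs of $X'$ are regular through layer $L-1$.

*Step 5: gradients.* Send $\hat U_L$, obtained by rounding the entries of $U_L$ toward zero to multiples of $\varepsilon^2$. It has at most $\varepsilon^{-6}$ nonzero entries, and each row moves by at most $\varepsilon$. So $\hat W_L=\hat U_L\hat\Sigma_LV_L^\top$ satisfies $\|e^\top(\hat W_L-W_L)\|\le4\varepsilon$.

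Let $x\in X'$ and $i<L$, and put $\hat G_i^\top=e^\top\hat W_L\hat P^{i,L-1}$. By (5), (7) and (13),

$$\|G_t^\top E_t\|\le\sum_{a\in\mathcal N_t}|G_{t,a}|\,\|w_a\|+2\varepsilon\|G_t\|\le3\sqrt2\,\kappa^2\lambda^2H_{L-1}/H_t .$$

Inserting this in (14) gives $\|\hat G_i-G_i\|\le9L\kappa^4\lambda^2H_{L-1}/H_i$. By (5) and (7), $\|(\tilde D_i-D_i)G_i\|\le\sqrt2\kappa^2\lambda H_{L-1}/H_i$.

Finally, $\hat G_i=V_{i+1}v$ for a vector $v$ known to the decoder. By (12), $\phi(v^\top\hat Q_i^\circ v)^{1/2}$ is within $\varepsilon\|\hat G_i\|$ of $\|\tilde D_i\hat G_i\|$. Adding the three errors, the decoder knows $\|D_iG_i\|$ within

$$2\kappa^2\lambda\frac{H_{L-1}}{H_i}\le\frac{H_{L-1}}{30LH_{i-1}}.$$

Multiplying by $\hat H_{i-1}$, whose relative error is at most $0.01$, gives the required estimate of $\|\nabla_{W_i}g\|_F$. For $i=L$, use $\sqrt2\hat H_{L-1}$. The messages of Steps 2, 3 and 5 have the stated total length. ∎

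**Proof of Theorem 1.**

First fix integers $N,K,1/\tau\in\{1,\dots,m\}$, assume $L\le m$, and consider all pairs $(w,\gamma)$ with $\|w\|^2/\gamma^2\le N$. Given $2m$ examples, we build a message from which the decoder accepts every certified example and rejects every misclassified one.

Send the integers

$$n_i=\big\lceil N\big(\|W_i\|_F^2/\|w\|^2+1/L\big)\big\rceil,$$

using $\mathcal O(L\ln m)$ bits. With $n_*=\min_in_i$, they satisfy $\sum_in_i\le2N+L$ and $n_L\le2N\le2Ln_*$. For each example and rival class, put

$$T=\Big(\sum_{i=1}^L\frac{\|W_i\|_F^2\|\nabla_{W_i}g\|_F^2}{n_i}\Big)^{1/2}.$$

Since $n_i\ge\|W_i\|_F^2/\gamma^2$, certified examples have $g\ge T$. Now divide each $W_i$ by its Frobenius norm. This divides $g$ and $T$ by the same factor and preserves stability and regularity. The last summand of $T$ gives

$$T\ge\sqrt2H_{L-1}/\sqrt{n_L}\ge H_{L-1}/\sqrt{Ln_*}.\tag{15}$$

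*The coarse message.* Send the message of Lemma 4. On $X'$ we have $T>0$. By the triangle inequality and (15), the decoder obtains $\hat T$ with

$$|\hat T-T|\le\frac T4+\frac{H_{L-1}}{4L}\sqrt{\frac L{n_*}}\le\frac T2 .$$

*The fine message.* Put $\sigma_i=\min\{\sigma_0,1/(1000\sqrt{n_i})\}$ for $i\le L$. Run Lemma 2. Then apply (P), with tolerance $\sigma_L$, to $A_L$ and the matrices $e\,u_{L-1}(x)^\top$ under the Frobenius inner product. This gives an estimate $\hat g$. For $x\in X'$, Lemma 3(a,c) and (15) give

$$\mathbb E_{\mathcal G}|\hat g-g|\le(5+1+\sqrt5)\,T/1000\le T/100 .$$

So $|\hat g-g|\le T/5$ with probability at least $0.94$. By (M), one fixed message achieves this for all examples with $x\in X'$ and all rivals. Since $\Lambda=\mathcal O(\ln m)$, its length is

$$\mathcal O\Big(\ln^5(mk)\sum_i\sigma_i^{-2}\Big)=\mathcal O\big((N+L\sigma_0^{-2})\ln^5(mk)\big).$$

*The decision.* The decoder accepts an example if $x\in X'$ and $\hat g>\hat T/2$ for every rival. A certified example lies in $X'$ and has $\hat g\ge4T/5>3T/4\ge\hat T/2$, so it is accepted. A misclassified example with $x\in X'$ has a rival with $\hat g\le T/5<T/4\le\hat T/2$, so it is rejected.

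The rejected set is determined by the message. Lemma 1 therefore applies to the misclassified and the uncertified examples, with

$$b=\mathcal O\Big(\big(N+(LK)^{\mathcal O(1)}\tau^{-2}\big)\ln^6(mk)\Big).$$

Use confidence $\delta/m^3$ and take a union bound over $(N,K,1/\tau)$. For general parameters, round $\|w\|^2/\gamma^2$ and $1/\tau$ up to integers. Lowering $\tau$ can only lower the loss, and the rounding changes $\mathcal C$ by at most a constant factor. If $L$ or one of the three integers exceeds $m$, then $\mathcal C\ge m$ and (2) is trivial. ∎
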